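# Near-Optimal Regret from a Few Bits of RAM per Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $T^{o(1)}$, the regret an online learner must incur when it stores a large model in few bits. With $b$ bits per coordinate, online gradient descent with randomized rounding has a regret bound containing a term of order $2^{-b}T$. We give an algorithm that uses one more bit per coordinate and retains this guarantee up to constants. On any smooth loss sequence fixed in advance, the term falls to $4^{-b}T$ times the smoothness constant. Regret $T^{1/2+o(1)}$ per coordinate therefore needs half as many bits as before for smooth losses, and only eight bits for linear losses, however large $T$ is. Lower bounds show that the dependence on $b$ is optimal.

## 1 Introduction

A learner that streams its data needs RAM mainly for its own state. For a model with billions of coordinates, the relevant cost is the number of bits kept per coordinate. That cost usually grows with the length of the stream, because longer runs call for smaller steps and smaller steps call for finer coefficients.

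Golovin, Sculley, McMahan and Young (2013) quantified this tradeoff for online gradient descent (OGD) with randomized rounding. Take coefficients in $[-R,R]$, gradients bounded by $G$, non-increasing learning rates $\eta_t$ and grid spacings $\epsilon_t\le\gamma\eta_t$. Their main result, Theorem 3.1, bounds the expected regret of one coordinate by

$$\frac{2R^2}{\eta_T}+\frac{G^2+\gamma^2}{2}\sum_{t=1}^T\eta_t+\gamma R\sqrt T .$$

If the grid is never finer than $\epsilon$, this expression is at least $\max\{2RG\sqrt T,\ G\epsilon T\}$. With $d$ coordinates of $b$ bits each, the best it gives is

$$O\big(dRG\sqrt T+2^{-b}dRGT\big).\tag{1}$$

Square-root regret then takes $\frac12\log_2T$ bits per coordinate.

We show that much of this precision is unnecessary when the losses are smooth and the data do not react to the learner, as in logistic regression on a recorded stream. No stochastic assumption is needed.

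Our algorithm filters the gradients so that a coarse coefficient responds only to large swings in their running sum. The filter can be sampled, so few coordinates need wide registers at any moment. Rounding still costs something on every large swing, but a learner with a higher learning rate profits from those same swings. Mixing in a small amount of such a learner cancels the cost. Because the amount is small, the faster learner need only be stored for a random subset of the coordinates.

**Contributions.** We prove the following.

1. With $b+1$ bits per coordinate, for any $b\ge7$, and polylogarithmically many shared bits, one algorithm satisfies (1) against adaptive adversaries. On every fixed sequence of $H$-smooth losses it has expected regret
$$dRG\,T^{1/2+o(1)}+O\big(4^{-b}R^2HT\big).\tag{2}$$
2. About $\log_2\log_2T$ further bits per coordinate reduce the first term of (2) to $O(dRG\sqrt T\log T)$.
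3. The algorithm can adapt to unknown feature frequencies through approximate counts. Doing so avoids the factor $T^{o(1)}$ lost in the approximate-count theorem of Golovin et al.
4. The smaller of the linear terms in (1) and (2) is optimal up to a constant among all algorithms. For nonsmooth losses, or for an adversary who sees the current play, (1) is optimal.

Table 1 summarizes the consequences. All bounds concern expected regret. The constants are large, and we make no claim about practical performance.

| Losses and adversary | Golovin et al. | This paper | Necessary |
|---|---|---|---|
| Linear, oblivious | $\frac12\log_2T$ | $8$ | – |
| Smooth with $H=\Theta(d)$, oblivious | $\frac12\log_2T$ | $\frac14\log_2T$ | $\frac14\log_2T$ |
| Nonsmooth, or adaptive | $\frac12\log_2T$ | $\frac12\log_2T$ | $\frac12\log_2T$ |

*Table 1. Bits per coordinate, to leading order, for regret $dT^{1/2+o(1)}$ when $R$ and $G$ are constant and $d\ge\log^3T$.*

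## 2 Related Work

**Low-Precision Training.** Later analyses of stochastic gradient descent with rounded weights also have an error floor linear in $\epsilon$ (Li et al., 2017; Li and De Sa, 2019). Yang et al. (2019) prove that this floor occurs for every constant step size, even on a quadratic. They reach a floor of order $\epsilon^2$ for strongly convex stochastic problems by keeping a high-precision average of the iterates. Error feedback (Seide et al., 2014) stores rounding residuals, and ECO (Nikdan et al., 2026) obtains a quadratic floor by placing them in a momentum buffer that its analysis treats as exact. These methods keep a precise value for every coordinate. To our knowledge, (2) is the first regret bound with quadratic dependence on the resolution in which all stored bits are counted.

**Finite-State Prediction.** Lu and Lu (2011) prove regret $\Omega(T/m)$ for $m$-state learners with two actions. Meron and Feder (2004) obtain the same order for randomized time-invariant predictors under squared loss. Computing a majority, or detecting a bias near $T^{-1/2}$, needs $\Omega(\log T)$ bits even with a free clock (Braverman et al., 2020; 2021). These results are obstacles to treating each coordinate in isolation. Our savings come from sharing wide registers among coordinates.

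**Experts with Small Memory.** Srinivas et al. (2022), Peng and Zhang (2023) and Peng and Rubinstein (2023) study memory sublinear in the number of experts. Their tradeoffs suppress logarithmic factors, which are the whole cost in our problem. The latter two papers repair a slow learner using learners on shorter time scales, and they separate oblivious from adaptive adversaries. Both themes recur here.

**Tools.** We measure swings by truncated variation (Łochowski, 2011), whose connection with reflected paths is known (Miłoś, 2013). Lemmas A.1(b) and A.2 are discrete versions of facts from that theory. Sampling the terms of a telescoping sum is a standard way to obtain an unbiased estimate (Rhee and Glynn, 2015). Randomizing over time scales to predict an arbitrary sequence appears in Drucker (2013) and Qiao and Valiant (2019). We also use ternary gradients (Wen et al., 2017) and the counter of Morris (1978).

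## 3 Learning with Sampled Counters and Sparse Corrections

In round $t$ the learner plays $\hat\beta_t\in\mathcal F=[-R,R]^d$ and then observes a convex loss $f_t:\mathbb R^d\to\mathbb R$. All subgradients at points of $\mathcal F$ satisfy $\|g\|_\infty\le G$. We write

$$\operatorname{Regret}=\sum_{t=1}^Tf_t(\hat\beta_t)-\min_{\beta^*\in\mathcal F}\sum_{t=1}^Tf_t(\beta^*).$$

The horizon $T\ge16$ is known, and $K=\lceil\log_2(T+1)\rceil$. Memory is the length of the bit string carried between rounds, including the round number and any random values that are reused.

An *oblivious* adversary fixes all losses in advance. An *adaptive* adversary chooses $f_t$ after seeing $\hat\beta_1,\dots,\hat\beta_t$. The theorem of Golovin et al. covers the latter. Let $\tau_i$ be the expected number of rounds in which $f_t$ depends on coordinate $i$.

A differentiable loss is *$H_t$-smooth* if, for $\beta,\beta'\in\mathcal F$,

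$$f_t(\beta')\le f_t(\beta)+\nabla f_t(\beta)\cdot(\beta'-\beta)+\tfrac12H_t\|\beta'-\beta\|_\infty^2 .$$

Put $H_{1:T}=\sum_tH_t$. Linear losses have $H_t=0$. Logistic loss with $k$ active binary features has $H_t=k^2/4$, and Euclidean smoothness $L$ gives $H_t=Ld$.

**Counters.** A *counter of size $N$* holds $c\in\{0,\dots,N\}$ and has *position* $w=c/N$. On an integer input $a$, it replaces $c$ by $c+a$ clipped to this range. Counters may start at any fixed value unless we specify one. Position $w$ represents the coefficient $R(2w-1)$.

**Swings.** For a finite sequence $z$ with entries in $\{-1,0,1\}$, let $z(I)$ be its sum over an interval $I$. For an integer $h\ge1$, the upward and downward truncated variations are

$$U_h(z)=\max_{\mathcal I}\sum_{I\in\mathcal I}\big(z(I)-h\big),\qquad D_h(z)=U_h(-z).$$

The maximum ranges over families of disjoint intervals, including the empty family. We write $U_h(B)$ and $D_h(B)$ when $z$ is restricted to an interval $B$.

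A *block* is an interval $\{(m-1)2^k+1,\dots,m2^k\}\subseteq\{1,\dots,T\}$ with $k\ge1$. For a block $B$ with halves $B'$ and $B''$, define

$$\Delta_B^+=U_h(B)-U_h(B')-U_h(B''),\qquad \Delta_B^-=D_h(B)-D_h(B')-D_h(B''),$$

and set $\Delta_B=\Delta_B^+-\Delta_B^-$. Lemma A.2 shows that $\Delta_B^\pm\in[0,h]$. Since $\Delta_B$ depends only on the input during $B$, it can be computed for a coordinate that was ignored before $B$ began. Algorithm 1 does this for one coordinate in every $P$.

> **Algorithm 1: Sampled counter with size $N$ and threshold $h$, on coordinate $i$**
>
> Maintain a counter of size $N$. In round $t$:
>
> 1. For each block $B$ starting at $t$, draw a uniform residue $\xi_B$ modulo $P$, shared by all coordinates. Block $B$ *watches* $i$ if $i\equiv\xi_B\pmod P$.
> 2. Report the position $w_t$ and receive $z_t\in\{-1,0,1\}$.
> 3. Update the computation of $\Delta_B$ for each open block that watches $i$.
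> 4. Close the blocks ending at $t$, shortest first. If such a block $B$ watches $i$, feed $\operatorname{sign}(\Delta_B)$ to the counter with probability $|\Delta_B|/h$.

**The Cascade.** The full algorithm has levels $0,\dots,J$, and each level after the first compensates for the rounding at the preceding one. Its parameters are a depth $1\le J\le K$, a width $b$, and an inverse learning rate $\theta\in[1,T]$. Set

$$b_0=b,\qquad b_J=K,\qquad b_j=\max\{5,\lceil\log_2b_{j+1}\rceil+1\}\quad(1\le j<J).$$

The counter sizes, sampling periods and mixing weights are

$$N_j=2^{b_j}-1\ \ (j<J),\qquad P=12JK^2,\qquad Q_j=2^{j+1}b_j\ \ (j\ge1),$$

$$\omega_0=1,\qquad\omega_{j+1}=\frac{2\omega_j}{N_j},\qquad W=\sum_{j=0}^J\omega_j .$$

Finally, put

$$A=(2P)^J\prod_{j=0}^{J-1}N_j,\qquad\Lambda=(4P)^J\prod_{j=1}^{J-1}N_j,\qquad\lambda_J=\lfloor\theta/A\rfloor,\qquad\lambda_j=2PN_j\lambda_{j+1}.$$

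> **Algorithm 2: Cascade**
>
> If $\theta\ge A$, level $j<J$ is a sampled counter with size $N_j$ and threshold $\lambda_{j+1}$. Level $J$ is an ordinary counter of size $\lambda_J$. Different levels use independent randomness. Write $w^j_{t,i}$ for the position of level $j$ on coordinate $i$.
>
> If $\theta<A$, use only level 0. It is then an ordinary counter of size $N_0$ whose inputs are multiplied by $\lceil N_0/\theta\rceil$, and we set $w^j=w^0$ for all $j$.
>
> For each $j\ge1$, draw a uniform residue modulo $Q_j$ once. Let $\chi_{j,i}$ indicate that $i$ has this residue. Store level $j$ only where $\chi_{j,i}=1$. In round $t$:
>
> 1. Play $\hat\beta_{t,i}=R(2\hat w_{t,i}-1)$, where
> $$\hat w_{t,i}=w^0_{t,i}+\sum_{j=1}^J\frac{\omega_jQ_j}{W}\,\chi_{j,i}\,\big(w^j_{t,i}-w^0_{t,i}\big).$$
> 2. Take a subgradient $g_t$ of $f_t$ at the *base point* $\beta_t$, given by $\beta_{t,i}=R(2w^0_{t,i}-1)$.
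> 3. Set $z_{t,i}=-\operatorname{sign}(g_{t,i})$ with probability $|g_{t,i}|/G$, and $z_{t,i}=0$ otherwise.
> 4. Pass $z_{t,i}$ to every stored level of coordinate $i$.

Taking the gradient at the base point prevents the correcting levels from influencing their own input when the adversary is oblivious.

### 3.1 Regret Bounds for the Cascade

Our main result gives two guarantees for the same algorithm, which does not need to know the smoothness constants. The memory bound is proved below and the regret bounds in Appendix A.1.

**Theorem 3.1.** *Suppose $2^b-1\ge16b_1$, and let $\epsilon=2R/(2^b-1)$. Algorithm 2 plays in $\mathcal F$ and uses at most $(b+1)d+O(JK^2)$ bits.*

*(a) Against any adaptive adversary,*

$$\mathbf E[\operatorname{Regret}]\le3RG\sum_{i=1}^d\Big(\theta+\frac{\tau_i}{\theta}\Big)+17b_1G\epsilon\sum_{i=1}^d\tau_i .$$

*(b) Against any oblivious sequence of $H_t$-smooth losses,*

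$$\mathbf E[\operatorname{Regret}]\le2RG\sum_{i=1}^d\Big(\theta+\frac{\Lambda\tau_i}{\theta}\Big)+128\,b_1^2\epsilon^2H_{1:T}.$$

Increasing the depth lowers $b_1$ and raises $\Lambda$. Let $J^*$ be the least depth for which $b_1=5$. The recursion defining $b_j$ strictly decreases every value above 5 and takes a logarithm at each step. Thus $J^*\le K$ and $J^*=O(\log^*T)$, where $\log^*$ is the iterated logarithm.

**Corollary 3.2.** *Let $b\ge7$.*

*(a) One algorithm with $(b+1)d+O(\log^2T\log^*T)$ bits satisfies (1) against adaptive adversaries and, on oblivious smooth losses,*

$$\mathbf E[\operatorname{Regret}]\le dRG\sqrt T\,(\log T)^{O(\log^*T)}+O\big(4^{-b}R^2H_{1:T}\big).$$

*(b) With $(b+1+\lceil\log_2K\rceil)d+O(\log^2T)$ bits, one can achieve, on oblivious smooth losses,*

$$\mathbf E[\operatorname{Regret}]=O\big(dRG\sqrt T\log T+4^{-b}R^2H_{1:T}\big).$$

*Proof.* For (a), take $J=J^*$ and $\theta=\sqrt T$. The hypothesis holds because $127\ge80$. For $1\le j<J$ we have $N_j\le\max\{31,4b_{j+1}\}\le7K$, so $\Lambda\le(336JK^3)^J=(\log T)^{O(\log^*T)}$.

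For (b), take $J=1$, so that $b_1=K$ and $\Lambda=48K^2$. Use width $b+\lceil\log_2K\rceil$, which gives $b_1\epsilon=O(2^{-b}R)$, and take $\theta=K\sqrt T$. If this exceeds $T$, the trivial bound $2dRGT$ suffices. ∎

The mechanism is a telescoping sum. Against the lower endpoint of a coordinate, level $j$ loses at most $(2/N_j)U_{\lambda_{j+1}}$ to rounding and delay, while level $j+1$ gains $U_{\lambda_{j+1}}$. The weights $\omega_j$ make these terms cancel. Storing a level on a random subset leaves the mean play unchanged and keeps the actual play within $O(b_1\epsilon)$ of the base point. For a smooth loss this has only a second-order cost.

**Data Structures.** By Lemma A.1(b), $U_h$ counts the upward inputs blocked by a counter of size $h$ started at zero. To compute $\Delta_B$, run four such counters: on $z$ and $-z$ from the start of $B$, and on $z$ and $-z$ from the start of its current half. Keep one signed tally of their blocked upward inputs. By Lemma A.2 the tally lies in $[-h,h]$ after each round. As $h\le T$, a watched coordinate needs at most $6K$ bits per block.

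There are at most $JK$ open blocks over all levels, each watching at most $\lceil d/P\rceil$ coordinates. They occupy at most $d/2+6JK^2$ bits. The counters of levels $1,\dots,J$ occupy at most $\sum_{j\ge1}b_j\lceil d/Q_j\rceil\le d/2+JK$ bits, and level 0 occupies $bd$ bits. Residue classes can be stored as arrays without keys. The residues and the round number take $O(JK^2)$ bits. This proves the memory bound.

### 3.2 Unknown Feature Counts

On sparse data, the best $\theta$ differs between coordinates. We tune it with a Morris counter. Each coordinate stores an exponent $e\in\{0,\dots,K-1\}$, initially zero, and uses $\theta=2^e$. After a round with $z_{t,i}\ne0$, if $e<K-1$, it increments $e$ with probability $4^{-e}$. An increment returns that coordinate's other counters and tallies to their initial values. The blocks and residues are unaffected.

**Theorem 3.3.** *Under the hypothesis of Theorem 3.1, this variant uses $\lceil\log_2K\rceil$ further bits per coordinate. Against adaptive adversaries,*

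$$\mathbf E[\operatorname{Regret}]\le26RG\sum_i\sqrt{\tau_i}+17b_1G\epsilon\sum_i\tau_i .$$

*On oblivious smooth losses,*

$$\mathbf E[\operatorname{Regret}]\le16(1+\Lambda)RG\sum_i\sqrt{\tau_i}+128\,b_1^2\epsilon^2H_{1:T}.$$

The proof is in Appendix A.2. For linear and logistic losses, $\tau_i$ is the expected value of the feature count used by Golovin et al. At depth $J^*$, the first bound has the order they obtain on a fixed grid with *exact* counts.

## 4 Lower Bounds for Bounded Memory

A standard covering argument shows that the linear terms above cannot be improved.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following hold for every learner with at most $sd$ bits, even if the round number and a random seed are free.*

*(a) For every $H\ge0$, some oblivious sequence of $H$-smooth losses forces*

$$\mathbf E[\operatorname{Regret}]\ge c\Big(dRG\sqrt T+T\min\{4^{-s}R^2H,\ 2^{-s}dRG\}\Big).$$

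*(b) Expected regret $c\,2^{-s}dRGT$ can be forced by an oblivious adversary with nonsmooth losses, and also by an adaptive adversary with linear losses.*

The proof is in Appendix A.3. Suppose $s\ge9$ is an integer and $d$ exceeds a sufficiently large multiple of $\log^2T\log^*T$. Corollary 3.2(a) with $b=s-2$ then fits in $sd$ bits. It matches the linear term of Theorem 4.1(a) within a constant, and the square-root term within $(\log T)^{O(\log^*T)}$.

## 5 Conclusions

On smooth data fixed in advance, the precision a large online learner needs is governed by the curvature of its losses. Accumulating small steps costs only a constant number of additional bits per coordinate.

Three questions remain open. First, our cancellation holds on average over the choice of corrected coordinates, so we do not obtain a high-probability bound. Second, we do not know how much of the $T^{o(1)}$ factor is necessary. Third, an adversary who sees past plays but not the current one lies between our two models, and we have not determined its power on smooth losses.

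## A Appendix: Proofs

### A.1 Proof of Theorem 3.1

We start with two deterministic facts. Write $a^+=\max\{a,0\}$.

**Lemma A.1.** *Feed $a_1,\dots,a_n\in\{-1,0,1\}$ to a counter of size $N$. Let $w_k$ be its position before input $k$. Let $M$ be the number of inputs that move it, and $X$ the number of $+1$ inputs blocked at $N$. Then:*

*(a) $-\sum_ka_kw_k\le-X+M/(2N)+N/2$. Moreover, $\sum_ka_k(u-w_k)\le M/(2N)+N/2$ for every $u\in[0,1]$.*

*(b) $X\ge U_N(a)$, with equality if the counter starts at zero.*

*(c) $M\le2\sum_ka_k^++N$.*

*Proof.* Put $c_k=Nw_k$. A move has $a_kc_k=(c_{k+1}^2-c_k^2-1)/2$. A blocked $+1$ has $a_kc_k=N$, and all other inputs have $a_kc_k=0$. Summing proves the first inequality of (a), and hence the second for $u=0$. Reflection gives $u=1$, and linearity gives the remaining $u$.

On any interval $I$, the sum $a(I)$ is at most $N$ plus the number of blocked $+1$ inputs in $I$. Hence $X\ge U_N(a)$.

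Now suppose the counter starts at zero. Divide the blocked $+1$ inputs into maximal groups with no blocked $-1$ between members of a group. For each group, take the interval that ends at its last member and begins just after the latest preceding blocked $-1$, or at the start if there is none. These intervals are disjoint. On each, the counter goes from $0$ to $N$ with no blocked $-1$, so $a(I)-N$ equals the size of the group. This proves (b).

Downward moves exceed upward moves by at most $N$, which proves (c). ∎

**Lemma A.2.** *If $z$ is the concatenation of $z'$ and $z''$, then $0\le U_h(z)-U_h(z')-U_h(z'')\le h$, and likewise for $D_h$. Also,*

$$\Big|\sum_tz_t-U_h(z)+D_h(z)\Big|\le h.$$

*Proof.* Families of intervals for $z'$ and $z''$ can be united. Conversely, at most one interval of a family for $z$ crosses the junction, and splitting it costs $h$.

For the last claim, feed $z$ to a counter of size $h$ started at zero. By Lemma A.1(b) and its reflection, exactly $U_h(z)$ upward inputs and at least $D_h(z)$ downward inputs are blocked. Thus $\sum_tz_t\le h+U_h(z)-D_h(z)$. Apply the same argument to $-z$. ∎

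For one coordinate with input $z$ and positions $w_t$, define

$$\mathcal R(u)=\sum_tz_t(u-w_t),\qquad V=\sum_t|z_t|,\qquad\iota=\mathbf 1[V>0],\qquad q=\mathbf E\iota .$$

Nothing moves when $V=0$, so the additive terms $N/2$ and $N$ in Lemma A.1 may be multiplied by $\iota$. We keep this factor for use in Appendix A.2.

A residue $\xi_B$ has no effect on any position until $B$ closes. In the analysis we may therefore compute $\Delta_B$ for every coordinate and draw $\xi_B$ only at the closing of $B$. This leaves the distribution of the game unchanged, even against an adaptive adversary. In the next lemma, $z_t$ may depend on the entire past of this equivalent process.

**Lemma A.3.** *Consider Algorithm 1 with $N\ge3$ and $P\ge2K$, and put $\lambda=2PNh$.*

*(a) $\mathbf E\mathcal R(0)\le\frac2N\mathbf EU_h(z)+q\lambda/2$.*

*(b) If $z$ is deterministic, then $\mathbf E\mathcal R(0)\le\frac2NU_h(z)-U_\lambda(z)+q\lambda/2$.*

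*(c) $\mathbf E\max_{u\in[0,1]}\mathcal R(u)\le q\lambda+2\mathbf EV/N$.*

*Proof.* List the arrivals of inputs and the closings of blocks in their order of occurrence, as events $1,\dots,n$. Let $r_k$ be the sum of the inputs that have arrived, minus the sum of $\Delta_B$ over closed blocks, after event $k$. Put $r_0=0$.

We first bound $r_k$. Treat each round whose input has arrived as a closed block of length one, on which $U_h=D_h=0$. The maximal closed blocks partition the rounds seen so far. There are at most $K$ of them. Indeed, just before the arrival of $z_t$ they correspond to the at most $K-1$ binary ones of $t-1$. The arrival adds one, and closings only merge them.

Within a maximal closed block $B$, the values $\Delta^+$ telescope to $U_h(B)$ and the values $\Delta^-$ telescope to $D_h(B)$. Lemma A.2 therefore gives

$$|r_k|\le Kh,\qquad\sum_B\Delta_B^+\le U_h(z),\qquad\sum_B|\Delta_B|\le U_h(z)+D_h(z)\le V.\tag{3}$$

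Let $a_B\in\{-1,0,1\}$ be the input fed to the counter when $B$ closes, and let $w_B$ be the position just before that. Define $M$ and $X$ as in Lemma A.1 for the sequence $(a_B)$. Conditional on the past just before $\xi_B$ is drawn, both $\Delta_B$ and $w_B$ are known, and $a_B$ equals $\operatorname{sign}(\Delta_B)$ with probability $|\Delta_B|/(Ph)$ and is zero otherwise. Thus

$$Y_B=\Delta_B-Ph\,a_B$$

are martingale differences. By (3),

$$Ph\,\mathbf E\sum_Ba_B^+\le\mathbf EU_h(z),\qquad Ph\,\mathbf EM\le\mathbf EV,\qquad\mathbf E\sum_BY_B^2\le Ph\,\mathbf EV.\tag{4}$$

Let $w_{(k)}$ be the position just before event $k$. Summation by parts gives

$$\begin{aligned}\mathcal R(u)-\sum_B\Delta_B(u-w_B)&=\sum_{k=1}^n(r_k-r_{k-1})(u-w_{(k)})\\&=r_n(u-w_{(n)})+\sum_{k<n}r_k(w_{(k+1)}-w_{(k)})\\&\le Kh\,(\iota+M/N).\end{aligned}$$

Since $K\le P/2$,

$$\mathcal R(u)\le Ph\Big(\sum_Ba_B(u-w_B)+\frac M{2N}+\frac\iota2\Big)+\sum_BY_B(u-w_B).\tag{5}$$

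*Part (a).* Set $u=0$. The last sum in (5) has mean zero. Lemma A.1(a), Lemma A.1(c) and (4) yield

$$\begin{aligned}\mathbf E\mathcal R(0)&\le Ph\,\mathbf E\Big[-X+\frac MN+\iota\frac{N+1}2\Big]\\&\le-Ph\,\mathbf EX+\frac2N\mathbf EU_h(z)+qPh\frac{N+3}2 .\end{aligned}\tag{6}$$

The last term is at most $qPhN=q\lambda/2$, and $X\ge0$.

*Part (b).* Fix a family $\mathcal I$ attaining $U_\lambda(z)$. For $I\in\mathcal I$, let $a[I]$ be the sum of $a_B$ over blocks whose last round is in $I$. These blocks close consecutively, so Lemma A.1(b) gives $X\ge\sum_{I\in\mathcal I}(a[I]-N)$. Applying the bound on $r_k$ at the two ends of $I$ gives

$$Ph\,\mathbf Ea[I]=\sum_{B\text{ ending in }I}\Delta_B\ge z(I)-2Kh .$$

Since $2Kh+PhN\le\lambda$, it follows that $Ph\,\mathbf EX\ge U_\lambda(z)$. Substitute this into (6).

*Part (c).* By (5) and Lemma A.1(a),

$$\max_u\mathcal R(u)\le Ph\Big(\frac MN+\iota\frac{N+1}2\Big)+\Big|\sum_BY_B\Big|-\sum_BY_Bw_B .$$

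The sum $\sum_BY_B$ vanishes when $\iota=0$. Cauchy–Schwarz and (4) give

$$\mathbf E\Big|\sum_BY_B\Big|\le\sqrt{qPh\,\mathbf EV}\le\tfrac12\big(qPhN+\mathbf EV/N\big).$$

The expected maximum is therefore at most $\frac32\mathbf EV/N+qPh(N+\frac12)$, which proves (c). ∎

We now combine the levels. For the analysis, run every level on every coordinate, whether or not it is stored. Let $\mathcal R_j$ denote $\mathcal R$ for level $j$, and let $\bar{\mathcal R}$ denote it for the mean position $\bar w_t=\sum_j\omega_jw^j_t/W$.

**Lemma A.4.** *On each coordinate of Algorithm 2:*

*(a) $\mathbf E\max_u\mathcal R_0(u)\le q\theta+\mathbf EV/(2\theta)+2\mathbf EV/N_0$.*

*(b) If $z$ is independent of the randomness of levels $1,\dots,J$, then $\mathbf E\bar{\mathcal R}(u)\le q\theta+\Lambda\mathbf EV/\theta$ for each fixed $u\in[0,1]$.*

*Proof.* Suppose first that $\theta<A$. Then $\bar w=w^0$ performs projected OGD on $[0,1]$ with step $\sigma=\lceil N_0/\theta\rceil/N_0$. As in Zinkevich (2003), sum the inequalities

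$$2\sigma z_t(u-w_t)\le(u-w_t)^2-(u-w_{t+1})^2+\sigma^2z_t^2 .$$

Using $1/\theta\le\sigma\le1/\theta+1/N_0$, we obtain

$$\max_u\mathcal R_0(u)\le\frac{\iota\theta}2+\frac V{2\theta}+\frac V{2N_0}.$$

This proves (a). It also proves (b), because $\theta<A\le\Lambda N_0$.

Now suppose $\theta\ge A$, so that $\lambda_0=A\lfloor\theta/A\rfloor\in[\theta/2,\theta]$. Part (a) follows from Lemma A.3(c).

For (b), put $S_j=\mathbf EU_{\lambda_j}(z)$. Apply Lemma A.3(a) to level 0, Lemma A.3(b) conditionally on $z$ to the middle levels, and Lemma A.1 to level $J$:

$$\begin{aligned}\mathbf E\mathcal R_0(0)&\le2S_1/N_0+q\lambda_0/2,\\\mathbf E\mathcal R_j(0)&\le2S_{j+1}/N_j-S_j+q\lambda_j/2\qquad(1\le j<J),\\\mathbf E\mathcal R_J(0)&\le\mathbf EV/(2\lambda_J)-S_J+q\lambda_J/2 .\end{aligned}$$

Multiply by the weights $\omega_j$ and add. Every $S_j$ cancels, since $\omega_{j+1}=2\omega_j/N_j$. Also, $\sum_j\omega_j\lambda_j\le2\lambda_0$ and $\omega_J/\lambda_J=(4P)^J/\lambda_0$. Hence

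$$W\,\mathbf E\bar{\mathcal R}(0)\le q\lambda_0+\frac{(4P)^J\,\mathbf EV}{2\lambda_0}\le q\theta+\frac{\Lambda\,\mathbf EV}\theta .$$

As $W\ge1$, this proves (b) for $u=0$. Replacing $z$ by $-z$ negates every $\Delta_B$, and our lemmas allow any initial positions. The reflection $w\mapsto1-w$ therefore gives the case $u=1$. Linearity in $u$ gives the rest. ∎

*Proof of Theorem 3.1.* For $1\le j<J$ we have $N_j\ge2b_{j+1}-1$ and $b_j,b_{j+1}\ge5$. Thus

$$\frac{\omega_{j+1}Q_{j+1}}{\omega_jQ_j}=\frac{4b_{j+1}}{N_jb_j}\le\frac12,\qquad\text{so}\qquad\sum_{j\ge1}\omega_jQ_j\le2\omega_1Q_1=\frac{16b_1}{N_0}\le1 .$$

Each $\hat w_{t,i}$ is consequently a convex combination of positions. This shows that $\hat\beta_t\in\mathcal F$, and also that

$$\|\hat\beta_t-\beta_t\|_\infty\le16b_1\epsilon.\tag{7}$$

Put $\zeta_{t,i}=-g_{t,i}/G$. This is the conditional mean of $z_{t,i}$ given everything preceding its draw, including all positions in round $t$. On coordinate $i$ we have $\mathbf EV\le\tau_i$. Write comparators as $\beta_i^*=R(2u_i-1)$.

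*Part (a).* By (7), playing $\hat\beta_t$ in place of $\beta_t$ costs at most $16b_1G\epsilon\sum_i\tau_i$ in expectation. By convexity, the regret of the base points is at most

$$2RG\sum_i\max_{u_i\in[0,1]}\sum_t\zeta_{t,i}(u_i-w^0_{t,i}).$$

Replacing $\zeta$ by $z$ changes the expected $i$th maximum by at most $\mathbf E|\sum_t(\zeta_{t,i}-z_{t,i})|\le\sqrt{\tau_i}$, because $\sum_t(\zeta_{t,i}-z_{t,i})w^0_{t,i}$ has mean zero. By Lemma A.4(a), coordinate $i$ contributes at most

$$2RG\Big(\theta+\frac{\tau_i}{2\theta}+\sqrt{\tau_i}\Big)+2G\epsilon\tau_i .$$

Now use $2\sqrt{\tau_i}\le\theta+\tau_i/\theta$ and $16b_1+2\le17b_1$.

*Part (b).* The losses are fixed, so the optimal $\beta^*$ can be chosen deterministically. The base points, gradients and inputs $z$ are determined by the randomness of level 0 and the coins used to round gradients. Lemma A.4(b) therefore applies.

The indicators $\chi_{j,i}$ are independent of the gradients and of all positions, and $\mathbf E\chi_{j,i}=1/Q_j$. Setting $\bar\beta_{t,i}=R(2\bar w_{t,i}-1)$, we get $\mathbf E[g_t\cdot\hat\beta_t]=\mathbf E[g_t\cdot\bar\beta_t]$. Smoothness and convexity at $\beta_t$, together with (7), give

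$$f_t(\hat\beta_t)-f_t(\beta^*)\le g_t\cdot(\hat\beta_t-\beta^*)+128\,b_1^2\epsilon^2H_t .$$

Finally, by Lemma A.4(b),

$$\mathbf E\sum_tg_t\cdot(\hat\beta_t-\beta^*)=2RG\sum_i\mathbf E\sum_tz_{t,i}(u_i-\bar w_{t,i})\le2RG\sum_i\Big(\theta+\frac{\Lambda\tau_i}\theta\Big).\qquad∎$$

### A.2 Proof of Theorem 3.3

Fix coordinate $i$, and call the rounds in which its exponent equals $e$ *epoch $e$*. Let $z^{(e)}$ agree with $z$ in this epoch and vanish elsewhere. Define $V_e$ and $q_e$ from $z^{(e)}$ as before.

Consider a copy of the coordinate's learner that uses $\theta=2^e$ and receives $z^{(e)}$ for all $T$ rounds. It remains in its initial state until epoch $e$ and agrees with the actual learner during that epoch. Its later positions do not contribute to its $\mathcal R$. Thus the actual $\mathcal R_0$ and $\bar{\mathcal R}$ are the sums of those of the copies.

Lemma A.4(a) applies to each copy. Against an oblivious adversary, so does Lemma A.4(b), since the epochs depend only on $z$ and the coins of the Morris counter.

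For $e<K-1$, each nonzero input ends epoch $e$ with probability $4^{-e}$. Hence $\Pr[V_e\ge n+1]\le(1-4^{-e})\Pr[V_e\ge n]$ for $n\ge1$, which gives

$$\mathbf EV_e\le4^eq_e .$$

This also holds for $e=K-1$, since $T\le4^{K-1}$.

Epoch $e+1$ is reached with probability at most $4^{-e}\mathbf EV_e\le4^{-e}\tau_i$, and $q_0\le\tau_i$. Consequently $q_e\le\min\{1,4^{1-e}\tau_i\}$ for every $e$, and

$$\sum_e2^{-e}\,\mathbf EV_e\le\sum_e2^eq_e\le\sum_{e\ge0}\min\{2^e,\ 4\tau_i2^{-e}\}\le8\sqrt{\tau_i}.$$

For the last step, split the sum into two geometric series whose largest terms are at most $2\sqrt{\tau_i}$. Summing Lemma A.4 over the epochs yields

$$\mathbf E\max_u\mathcal R_0(u)\le12\sqrt{\tau_i}+\frac{2\tau_i}{N_0}$$

and, in the oblivious case,

$$\mathbf E\bar{\mathcal R}(u)\le8(1+\Lambda)\sqrt{\tau_i}.$$

The mixing weights do not depend on $\theta$, so (7) still holds. Substituting these two bounds for Lemma A.4 in the proof of Theorem 3.1 gives the result. ∎

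### A.3 Proof of Theorem 4.1

Draw $v$ uniformly from $\mathcal F$, independently of the learner's randomness, and put $r=2^{-s}R/6$. Fix that randomness and a round $t$. The play then belongs to a set of at most $2^{sd}$ points that does not depend on $v$. An $\ell_1$ ball of radius $dr$ has volume $(2dr)^d/d!\le(6r)^d$. So, however the losses depend on $v$,

$$\Pr\big[\|\hat\beta_t-v\|_1\le dr\big]\le2^{sd}\Big(\frac{6r}{2R}\Big)^d\le\frac12.\tag{8}$$

*Part (a).* Define the even convex function $\phi$ by $\phi(0)=0$ and $\phi'(y)=\min\{Hy/d,G\}$ for $y\ge0$. In every round use

$$f_t(\beta)=\sum_i\phi(\beta_i-v_i).$$

This loss is $H$-smooth, has gradients bounded by $G$, and vanishes at $v$. Jensen's inequality gives $f_t(\beta)\ge d\,\phi(\|\beta-v\|_1/d)$. Since $\phi'$ is concave on $[0,\infty)$, we also have $\phi(r)\ge r\phi'(r)/2$. By (8), the expected regret is at least $\frac T4\min\{Hr^2,dGr\}$. Some fixed $v$ attains this bound.

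Alternatively, take linear losses whose gradient coordinates are independent and uniform on $\{-G,G\}$. The learner's expected loss is zero. The comparator's is $-dRG\,\mathbf E|Z|$, where $Z$ is a sum of $T$ independent signs. Hölder's inequality gives

$$\mathbf E|Z|\ge\frac{(\mathbf EZ^2)^{3/2}}{(\mathbf EZ^4)^{1/2}}\ge\sqrt{T/3}.$$

Some fixed sequence therefore forces regret $dRG\sqrt{T/3}$. The larger of the two lower bounds is at least half their sum.

*Part (b).* The oblivious adversary uses $f_t(\beta)=G\|\beta-v\|_1$. The adaptive adversary uses the linear loss with gradient $G\operatorname{sign}(\hat\beta_t-v)$, taken coordinatewise. In both cases, round $t$ contributes $G\|\hat\beta_t-v\|_1$ to the regret against $v$. By (8), some fixed $v$ gives expected regret at least $dGrT/2=2^{-s}dRGT/12$. ∎

## References

Braverman, M., Garg, S., and Woodruff, D. P. The coin problem with applications to data streams. *FOCS*, 2020.

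Braverman, M., Garg, S., and Zamir, O. Tight space complexity of the coin problem. *FOCS*, 2021.

Drucker, A. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.

Golovin, D., Sculley, D., McMahan, H. B., and Young, M. Large-scale learning with less RAM via randomization. *ICML*, 2013. arXiv:1303.4664.

Li, H., De, S., Xu, Z., Studer, C., Samet, H., and Goldstein, T. Training quantized nets: A deeper understanding. *NeurIPS*, 2017.

Li, Z. and De Sa, C. Dimension-free bounds for low-precision training. *NeurIPS*, 2019.

Łochowski, R. M. On pathwise uniform approximation of processes with càdlàg trajectories by processes with minimal total variation. arXiv:1106.3199, 2011.

Lu, C.-J. and Lu, W.-F. Making online decisions with bounded memory. *ALT*, 2011.

Meron, E. and Feder, M. Finite-memory universal prediction of individual sequences. *IEEE Transactions on Information Theory*, 2004.

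Miłoś, P. Exact representation of truncated variation of Brownian motion. arXiv:1311.2415, 2013.

Morris, R. Counting large numbers of events in small registers. *Communications of the ACM*, 1978.

Nikdan, M., Zandieh, A., Alistarh, D., and Mirrokni, V. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.

Peng, B. and Rubinstein, A. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.

Peng, B. and Zhang, F. Online prediction in sub-linear space. *SODA*, 2023.

Qiao, M. and Valiant, G. A theory of selective prediction. *COLT*, 2019.

Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

Seide, F., Fu, H., Droppo, J., Li, G., and Yu, D. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.

Srinivas, V., Woodruff, D. P., Xu, Z., and Zhou, S. Memory bounds for the experts problem. *STOC*, 2022.

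Wen, W., Xu, C., Yan, F., Wu, C., Wang, Y., Chen, Y., and Li, H. TernGrad: Ternary gradients to reduce communication in distributed deep learning. *NeurIPS*, 2017.

Yang, G., Zhang, T., Kirichenko, P., Bai, J., Wilson, A. G., and De Sa, C. SWALP: Stochastic weight averaging in low-precision training. *ICML*, 2019.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
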